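\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\tS}{\tilde{\mathbf{S}}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\tx}{\tilde{\mathbf{x}}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}

\title{Stability of Algebraic Neural Networks: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Algebraic neural networks (AlgNNs) alternate polynomial filters of a shift operator with Lipschitz nonlinearities. Parada-Mayorga and Ribeiro bounded the change in the output of such a network when its shift operators are perturbed. In this paper we derive their bound from a telescoping sum and Bohr's inequality, whose few lines of proof are included. The argument needs no linearization, eigenvectors or commutation relation, and it improves the bound by removing the commutation factor and the integral Lipschitz term. The original hypotheses are imposed on the whole complex plane, where only constant filters meet them. Our filter estimate needs them only on a bounded disc, where every polynomial meets them for suitable constants. We also give a separate short proof of a version with conditions on the spectrum alone.
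\end{abstract}

\section{Introduction}\label{sec:intro}

The success of convolutional architectures is often explained by their stability to deformations, established by Mallat for scattering networks~\cite{mallat} and by Gama, Bruna and Ribeiro for graph neural networks~\cite{gama}. Parada-Mayorga and Ribeiro~\cite{source} formulated a stability theorem common to all architectures whose filters come from an algebra with one generator. Its proof is given in~\cite{journal} and in the tutorial~\cite{tutorial}. It replaces the change in a filter by a Fr\'echet derivative, bounds that derivative after decomposing the perturbation according to the eigenvectors of the shift, and propagates the result through the layers. The later extension to noncommutative algebras~\cite{nc} imposes its Lipschitz conditions directly on matrix arguments.

A more elementary line of work compares two filters one monomial at a time. For $p(\lambda)=\sum_k h_k\lambda^k$ and operators of norm at most $r$, this gives the stability constant $\sum_k k|h_k|r^{k-1}$; see~\cite[Prop.~1]{kenlay} for graph filters and~\cite{dragomir} for Banach algebras. That constant involves the coefficients of $p$, whereas the theorem of~\cite{source} asks for the Lipschitz constant $L_0$ of $p$, with no dependence on the degree.

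In this work we observe that Bohr's inequality~\cite{bohr}, applied to $p'$, bounds the first constant by the second with no loss. This replaces the whole operator-theoretic part of the proof. The ingredients are classical. The radius $1/3$ in Bohr's inequality is due to M.~Riesz, Schur and F.~Wiener, the proof by positivity is standard (see~\cite{pps}), and Dixon~\cite{dixon} used the inequality to bound polynomials in Banach algebras. The passage from filters to networks is the usual recursion~\cite{gama,journal}. Our contribution is to show that these tools suffice.

Sections~\ref{sec:asm} and~\ref{sec:algnn} fix the notation for signal models and networks, and Section~\ref{sec:def} recalls the perturbation model. Section~\ref{sec:stab} contains the statements and proofs, and Section~\ref{sec:concl} concludes.

\section{Algebraic Signal Models}\label{sec:asm}

An algebraic signal model~\cite{asp} consists of a unital algebra $\cA$ of filters, an inner product space $\cM$ of signals, and a homomorphism $\rho:\cA\to\mathrm{End}(\cM)$. We take $\cA$ to have one generator $g$. Each filter is then $p(g)$ for a polynomial $p(\lambda)=\sum_k h_k\lambda^k$, and it acts on signals as $p(\bS)$, where $\bS=\rho(g)$ is the shift operator.

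Scalars are complex, operators are bounded, and the dimension of $\cM$ is arbitrary. The operator norm is $\|\cdot\|$, and $D_p(\bS)\{\mathbf X\}$ is the Fr\'echet derivative, that is, the part of $p(\bS+\mathbf X)$ linear in $\mathbf X$.

\section{Algebraic Neural Networks}\label{sec:algnn}

Consider an AlgNN with $L$ layers and one feature per layer. Layer $\ell$ has its own model $(\cA_\ell,\cM_\ell,\rho_\ell)$, shift $\bS_\ell$ and filter $p_\ell$. Its nonlinearity and pooling are combined in a $C_\ell$-Lipschitz map $\sigma_\ell$ with $\sigma_\ell(0)=0$. The input $\bx_0=\bx$ is sent to $\bx_L$ by
\begin{equation}\label{eq:layer}
\bx_\ell=\sigma_\ell\big(p_\ell(\bS_\ell)\bx_{\ell-1}\big).
\end{equation}
We let $B_\ell$ be an upper bound for $\|p_\ell(\bS_\ell)\|$.

\section{Deformations of the Shift Operator}\label{sec:def}

A perturbed model realizes $p(g)$ as $p(\tS)$. The perturbations in~\cite{source} are
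\begin{equation}\label{eq:model}
\tS=\bS+\bT(\bS),\qquad \bT(\bS)=\epsilon\mathbf I+\bT_1\bS,
\end{equation}
with $\epsilon$ small and $\bT_1$ small, compact and normal. The derivative of $\bT$ is $\mathbf X\mapsto\bT_1\mathbf X$, so $\|D_{\bT}(\bS)\|=\|\bT_1\|$. The commutation factor $\delta\geq0$ is the largest value of $\|\bP_1\|/\|\bT_1\|$, where $\bS\bT_1=\bT_{c1}\bS+\bS\bP_1$ and $\bT_{c1}$ has the eigenvalues of $\bT_1$ and the eigenvectors of $\bS$.

We write $\tx_\ell$ for the signals that~\eqref{eq:layer} produces from the same input when each $\bS_\ell$ is replaced by $\tS_\ell=\bS_\ell+\bT^{(\ell)}(\bS_\ell)$.

\section{Stability Results}\label{sec:stab}

\subsection{Classes of filters}\label{sec:classes}

We make explicit the set on which the conditions on a filter are imposed.

\begin{definition}\label{def:lip}
Let $\Omega\subseteq\mathbb C$. A filter $p$ is $L_0$-Lipschitz on $\Omega$ if $|p(\lambda)-p(\mu)|\leq L_0|\lambda-\mu|$ for $\lambda,\mu\in\Omega$. It is $L_1$-integral Lipschitz on $\Omega$ if $|\lambda p'(\lambda)|\leq L_1$ for $\lambda\in\Omega$.
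\end{definition}

Let $\cS$ be the set of admissible shifts, put
\[
\Delta=(1+\delta)\Big(L_0\sup_{\bS\in\cS}\|\bT(\bS)\|+L_1\sup_{\bS\in\cS}\|D_{\bT}(\bS)\|\Big),
\]
and let $\Delta_\ell$ be the same quantity in layer $\ell$. For filters that satisfy both conditions on $\Omega=\mathbb C$, Theorems 2, 3 and 4 of~\cite{source} assert, respectively,
\begin{gather}
\|D_p(\bS)\{\bT(\bS)\}\|\leq\Delta,\label{eq:goal1}\\
\big\|\sigma_\ell(p_\ell(\bS_\ell)\mathbf y)-\sigma_\ell(p_\ell(\tS_\ell)\mathbf y)\big\|\leq C_\ell\Delta_\ell\|\mathbf y\|,\label{eq:goal2}\\
\|\bx_L-\tx_L\|\leq\sum_{\ell=1}^L\Delta_\ell
\Big(\prod_{m=\ell}^LC_m\Big)\Big(\prod_{m=\ell+1}^LB_m\Big)\Big(\prod_{m=1}^{\ell-1}C_mB_m\Big)\|\bx\|.\label{eq:goal3}
\end{gather}

The choice $\Omega=\mathbb C$ is degenerate. The polynomial $\lambda p'(\lambda)$ is then bounded and vanishes at $0$, so $p$ is constant and all three left sides are zero. This verifies the printed statements, but it says nothing about any useful filter. We therefore prove stronger results in which $\Omega$ is bounded, so that filters of every degree are covered.

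\subsection{Stability of Filters}

The following theorem holds for any perturbation, of the form~\eqref{eq:model} or not.

\begin{theorem}\label{thm:filter}
Let $\bS$ and $\tS=\bS+\bT(\bS)$ have norm at most $r$, where $r>0$. If $p$ is $L_0$-Lipschitz on the disc $|\lambda|\leq3r$, then
\[
\|p(\tS)-p(\bS)\|\leq L_0\|\bT(\bS)\|
\qquad\text{and}\qquad
\|D_p(\bS)\{\bT(\bS)\}\|\leq L_0\|\bT(\bS)\|.
\]
\end{theorem}

\begin{proof}
Telescoping each $\tS^k-\bS^k$ gives
\begin{equation}\label{eq:tele}
p(\tS)-p(\bS)=\sum_{k\geq1}h_k\sum_{a=0}^{k-1}\tS^{a}\,\bT(\bS)\,\bS^{k-1-a},
\end{equation}
and $D_p(\bS)\{\bT(\bS)\}$ is the same sum with $\bS$ in place of $\tS$. Both have norm at most $K\|\bT(\bS)\|$, where $K=\sum_{k\geq1}k|h_k|r^{k-1}$.

It remains to prove Bohr's inequality $K\leq L_0$. Write $p'(3re^{i\theta})=\sum_{k\geq0}c_ke^{ik\theta}$, so that $K=\sum_{k\geq0}|c_k|3^{-k}$. Multiplying $p$ by a scalar of modulus one, we may assume $c_0\geq0$. Since $|p'|\leq L_0$ on the disc, the function $L_0-\operatorname{Re}p'(3re^{i\theta})$ is nonnegative. Its mean is $L_0-c_0$, and for $k\geq1$ its $k$th Fourier coefficient is $-c_k/2$. The Fourier coefficients of a nonnegative function are bounded in modulus by its mean, so
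\[
K\leq c_0+2(L_0-c_0)\sum_{k\geq1}3^{-k}=L_0.\qedhere
\]
\end{proof}

Theorem~\ref{thm:filter} bounds the actual change in the filter. There is thus no second order remainder to carry through the layers.

\subsection{Stability of Networks}

\begin{theorem}\label{thm:net}
Suppose that each layer satisfies the hypotheses of Theorem~\ref{thm:filter}, with constant $L_0^{(\ell)}$. Put $E_\ell=L_0^{(\ell)}\|\bT^{(\ell)}(\bS_\ell)\|$, and let $\|p_\ell(\bS_\ell)\|\leq B_\ell$ and $\|p_\ell(\tS_\ell)\|\leq\tilde B_\ell$. Then for all $\mathbf y,\mathbf z\in\cM_\ell$,
\begin{equation}\label{eq:step}
\big\|\sigma_\ell(p_\ell(\bS_\ell)\mathbf y)-\sigma_\ell(p_\ell(\tS_\ell)\mathbf z)\big\|
\leq C_\ell B_\ell\|\mathbf y-\mathbf z\|+C_\ell E_\ell\|\mathbf z\|,
\end{equation}
and for every input $\bx$,
\begin{equation}\label{eq:net}
\|\bx_L-\tx_L\|\leq\sum_{\ell=1}^LE_\ell
\Big(\prod_{m=\ell}^LC_m\Big)\Big(\prod_{m=\ell+1}^LB_m\Big)\Big(\prod_{m=1}^{\ell-1}C_m\tilde B_m\Big)\|\bx\|.
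\end{equation}
\end{theorem}

\begin{proof}
The two arguments of $\sigma_\ell$ in~\eqref{eq:step} differ by $p_\ell(\bS_\ell)(\mathbf y-\mathbf z)+(p_\ell(\bS_\ell)-p_\ell(\tS_\ell))\mathbf z$, so Theorem~\ref{thm:filter} gives~\eqref{eq:step}. Since $\sigma_m(0)=0$, we have $\|\tx_m\|\leq C_m\tilde B_m\|\tx_{m-1}\|$. Hence $e_\ell=\|\bx_\ell-\tx_\ell\|$ satisfies
\[
e_0=0,\qquad e_\ell\leq C_\ell B_\ell\,e_{\ell-1}+C_\ell E_\ell\Big(\prod_{m=1}^{\ell-1}C_m\tilde B_m\Big)\|\bx\|.
\]
Iterating this inequality gives~\eqref{eq:net}.
\end{proof}

\begin{corollary}[Theorems 2--4 of~\cite{source}]
Under the hypotheses of~\cite{source}, inequalities \eqref{eq:goal1}--\eqref{eq:goal3} hold.
\end{corollary}

\begin{proof}
A filter that is $L_0$-Lipschitz on $\mathbb C$ is so on every disc, and $L_0\|\bT(\bS)\|\leq\Delta$. Thus Theorem~\ref{thm:filter} gives~\eqref{eq:goal1}, and~\eqref{eq:step} with $\mathbf z=\mathbf y$ gives~\eqref{eq:goal2}. Inequality~\eqref{eq:net} gives~\eqref{eq:goal3} whenever $B_m$ bounds both realizations of $p_m$. For $\Omega=\mathbb C$ this is automatic, because the two realizations coincide (Section~\ref{sec:classes}).
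\end{proof}

This completes the proof of the main theorem of~\cite{source}. We add three comments.
\begin{itemize}
\item Theorems~\ref{thm:filter} and~\ref{thm:net} involve neither $\delta$ nor $L_1$. They require no normality, compactness or smallness. They also apply to shifts without eigenvectors, such as the delay on $\ell^2(\mathbb Z)$.
\item If $|p_m|\leq B_m$ on the disc of Theorem~\ref{thm:filter}, one may take $\tilde B_m=B_m$. Indeed, the Fourier argument applied to $p_m$ gives $\sum_k|h_k|r^k\leq B_m$. So~\eqref{eq:goal3} holds in exactly its original form for these nonconstant filters.
\item Once nonconstant filters are admitted, the perturbed gains cannot be ignored. Take two scalar layers with $p_\ell(\lambda)=\lambda$, $\bS_\ell=0$ and $\sigma_\ell$ the identity. Both unperturbed gains vanish, yet $\tx_2-\bx_2=\epsilon^2\bx$. In general one may take $\tilde B_m=B_m+E_m$, which alters the bound only at second order.
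\end{itemize}

\subsection{Stability under conditions on the spectrum}

In graph signal processing one often controls a filter only at the eigenvalues of the shift, and its Lipschitz constant on a disc can be much larger. This is the setting in which $L_1$ and a commutation factor are useful. It is not needed for the results above, but it too admits a short proof.

The separation of a perturbation into aligned and misaligned parts comes from~\cite{gama,journal}, and a factor defined through the Frobenius norm $\|\cdot\|_F$ is also used in~\cite{nc}. Estimates by divided differences, one eigenvector at a time, appear in~\cite{levie}; compare also Kittaneh's inequality~\cite{kittaneh}. Let $q$ be the polynomial
\[
q(\lambda,\mu)=\frac{p(\lambda)-p(\mu)}{\lambda-\mu},\qquad q(\lambda,\lambda)=p'(\lambda).
\]

\begin{theorem}\label{thm:spec}
Let $\bS$ have an orthonormal eigenbasis $\{\bu_j\}$ with eigenvalues $\lambda_j$. In~\eqref{eq:model}, let $\bT_1=\bT_{c1}+\bP_1$ with $\bT_{c1}$ diagonal in this basis and $\|\bP_1\|_F\leq\delta_F\|\bT_1\|$. If
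\begin{equation}\label{eq:two}
|p'(\lambda_j)|\leq L_0\quad\text{and}\quad|\lambda_j\,q(\lambda_i,\lambda_j)|\leq L_1\qquad\text{for all }i,j,
\end{equation}
then
\[
\|D_p(\bS)\{\bT(\bS)\}\|\leq L_0\|\bT(\bS)\|+\delta_FL_1\|D_{\bT}(\bS)\|.
\]
\end{theorem}

\begin{proof}
Let $\bw_j$ be the component of $\bP_1\bu_j$ orthogonal to $\bu_j$. Then $\bT(\bS)\bu_j=\tau_j\bu_j+\lambda_j\bw_j$ for a scalar $\tau_j$, and $|\tau_j|\leq\|\bT(\bS)\|$ by orthogonality. Applying the sum in~\eqref{eq:tele} to $\bu_j$, with $\bS$ in place of $\tS$, gives
\[
D_p(\bS)\{\bT(\bS)\}\bu_j=q(\bS,\lambda_j)\bT(\bS)\bu_j
=p'(\lambda_j)\tau_j\bu_j+\lambda_jq(\bS,\lambda_j)\bw_j.
\]
The first terms are the columns of a diagonal operator of norm at most $L_0\|\bT(\bS)\|$. The second terms have length at most $L_1\|\bP_1\bu_j\|$. They are therefore the columns of an operator whose Frobenius norm, and hence operator norm, is at most $L_1\|\bP_1\|_F$.
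\end{proof}

This gives~\eqref{eq:goal1} with $\delta_F$ in place of $\delta$, and with smaller constants. Every other term in the expansion of $p(\tS)-p(\bS)$ contains $\bT(\bS)$ at least twice. So the same bound, plus $\mathcal O(\|\bT(\bS)\|^2)$, can serve as $E_\ell$ in the proof of Theorem~\ref{thm:net}.

Condition~\eqref{eq:two} follows from Definition~\ref{def:lip} on any disc $|\lambda|\leq s$, $s>0$, that contains the spectrum. There $|p'|\leq L_1/s$ by the maximum principle, and $q$ is an average of $p'$. On a real interval containing the spectrum on which $|p|\leq B$, Definition~\ref{def:lip} gives~\eqref{eq:two} with $L_1+2B$ in place of $L_1$. This is because $\mu q(\lambda,\mu)+p(\lambda)$ is the average of $p(z)+zp'(z)$ between $\lambda$ and $\mu$.

The Frobenius norm in Theorem~\ref{thm:spec} cannot be replaced by the operator norm, and the disc in Theorem~\ref{thm:filter} cannot be replaced by an interval containing the spectrum. To see this we adapt the classical example of the absolute value (see~\cite{davies}). Let $\bH$ be the $N\times N$ matrix with zero diagonal and $H_{ij}=1/(j-i)$ for $i\neq j$. Hilbert's inequality states that $\|\bH\|\leq\pi$. For $0<\eta<1$ take
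\[
\bS=\operatorname{diag}(1+\eta^i)_{i=1}^N\oplus\operatorname{diag}(1-\eta^j)_{j=1}^N,\qquad
\bT_1=\epsilon\begin{pmatrix}0&\bH\\ \bH^{\top}&0\end{pmatrix},\qquad\cS=\{\bS\}.
\]
Let $p$ be a Bernstein polynomial of $|\lambda-1|$ on $[0,2]$. It is $1$-Lipschitz there, so both~\eqref{eq:two} and Definition~\ref{def:lip} on $[0,2]$ hold with $L_0=1$ and $L_1=2$. Since $\bP_1=\bT_1-\bT_{c1}$ and $\|\bT_{c1}\|=\|\bT_1\|$, we have $\delta\leq2$ and $\Delta\leq3(1+4\pi)\epsilon$.

The upper right block of $D_p(\bS)\{\bT(\bS)\}$ has entries $\epsilon(1-\eta^j)\,q(1+\eta^i,1-\eta^j)H_{ij}$. As the degree of $p$ grows, the factor $q$ tends to $(\eta^i-\eta^j)/(\eta^i+\eta^j)$. Letting $\eta\to0$ afterwards, the entries with $i\neq j$ tend to $\epsilon/|i-j|$. Every row sum of this limit is at least $\epsilon\log N$, and hence so is its norm. For large $N$ this exceeds $\Delta$.

\section{Conclusions}\label{sec:concl}

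The stability theorem for AlgNNs with one generator follows from a telescoping identity, a bound on the Fourier coefficients of a nonnegative function, and a recursion over the layers. A Lipschitz condition on a disc of three times the norm of the shifts controls arbitrary perturbations, with no remainder and no commutation factor. If the filter is controlled only on the spectrum, the bound with the operator norm factor is false, and a single identity on eigenvectors proves its first order Frobenius counterpart.

\end{document}
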